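# Error Cumulants and Local Minimax Rates for Regression under Endogenous Selection

Claude

*Autonomous unpublished manuscript*

This paper studies how fast a regression function can be estimated when the outcome is selectively observed and selection is independent of the covariates given the outcome. Breunig, Mammen and Simoni obtain the complete-data rate under an operator inequality. We show that the inequality fails in regressions with independent, continuously distributed errors, and we bound the local minimax rate at such regressions. The model keeps selection probabilities away from zero and does not impose independence of the errors.

The governing quantity is the growth index $\rho$ of the error cumulants, $|\kappa_j|\approx j^{\rho j}$. If the conditional mean is sub-Gaussian and the selection probability is bounded away from one, no polynomial rate is attainable unless $\rho<1$. This excludes every error law with an infinite exponential moment and every non-normal law with lighter than Poisson tails. For covariates on a cube and infinitely divisible errors with a normal component, the local minimax exponent is exactly $(1/2-\rho)_+$. For the same covariates and logistic errors, the rate is $(\log n)^{-2+o(1)}$. In both cases one two-step estimator attains the slower of the local rate and the complete-data rate, up to an arbitrarily small loss in the exponent of the former.

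**Keywords:** Endogenous selection, shadow variable, local minimax rate, cumulants, Marcinkiewicz theorem, inverse probability weighting.

**JEL classification:** C14, C24, C26

## 1. Introduction

This paper asks how accurately a regression function can be recovered when the chance of observing the outcome depends on the outcome itself. Let $Y^*$ be the outcome, $X\in\mathbb R^d$ the covariates and $\Delta$ a response indicator. The data are $n$ independent copies of $(\Delta,Y,X)$ with $Y=\Delta Y^*$, and the target is $\varphi=\mathbf E[Y^*|X=\cdot]$. Under the exclusion restriction

$$\Delta\perp\!\!\!\perp X\mid Y^*,\tag{1.1}$$

the inverse selection probability $g=1/\mathbb P(\Delta=1|Y^*=\cdot)$ satisfies

$$Tg=1,\qquad \varphi=TMg,$$

where $Th=\mathbf E[\Delta h(Y)|X=\cdot]$ and $(Mh)(y)=yh(y)$.

The first equation is ill-posed. Breunig, Mammen and Simoni [2018], henceforth BMS, show that this need not slow down the estimation of $\varphi$. Given enough smoothness, their two-step estimator reaches the complete-data rate $n^{-\alpha/(2\alpha+d)}$ of Stone [1982] for an $\alpha$-smooth $\varphi$. The cancellation rests on their Assumption 5 (iv),

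$$\|TMh\|_X\le C\|Th\|_X\quad\text{whenever }Th\ne0.\tag{1.2}$$

We investigate how far their conclusion extends without (1.2). We work at the most familiar designs,

$$Y^*=\varphi(X)+U,\qquad U\text{ independent of }X,\tag{1.3}$$

which include the normal design in the simulations of BMS.

Earlier work on (1.1) mostly concerns identification and root-$n$ estimation. Tang et al. [2003] and Zhao and Shao [2015] treat parametric outcome models. D'Haultfoeuille [2010] proves nonparametric identification under a completeness condition, and Mattner [1993] studies completeness of location families. Li et al. [2023] estimate means at rate $n^{-1/2}$ under a representer condition, which is essentially necessary by an argument of Severini and Tripathi [2012]; see also Bennett et al. [2022]. Graham and Rotnitzky [2026] give conditions under which such functionals are continuous, or differentiable, in the law of the data. These results leave open the rate at a given design when root-$n$ estimation fails.

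Slow rates are known in related settings. Khan and Tamer [2010] trace them to relative tail conditions and unbounded weights. Bücker [2026] lets the relevance of the instrument vanish, and Song [2026] studies weak selection in a Gaussian model. In this paper the design is fixed and the weights are bounded.

We first show that (1.2) is incompatible with (1.3). We then study the local minimax rate $\omega_n$. It is the largest change in $\varphi$ among laws that satisfy (1.1) and cannot be reliably distinguished from the design with $n$ observations. Our main result is a lower bound on $\omega_n$ in terms of the growth of the cumulants of $U$. It holds for every error density with finite variance, provided the moments of $\varphi(X)$ do not grow too fast.

We match the bound for supersmooth errors, and we find the logarithmic rates for a second class of errors. For covariates on a cube and selection probabilities bounded away from zero and one (Assumptions 1–3), the results give the following.

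| Law of $U$ | Local minimax rate $\omega_n$ |
|---|---|
| Normal | $n^{-1/2+o(1)}$ |
| Normal plus Poisson many jumps with density $\propto e^{-\lvert u\rvert^p}$, $p>2$ | $n^{-1/2+1/p+o(1)}$ |
| The same with $p\le2$, or a non-normal finite normal mixture | not $O(n^{-\varepsilon})$ for any $\varepsilon>0$ |
| Logistic | $(\log n)^{-2+o(1)}$ |
| Student with $q>2$ degrees of freedom | of order $(\log\log n)^{1-q}$ |

At normal errors our estimator has the complete-data rate, with no smoothness condition on $g$. The conclusion of BMS therefore extends to their simulation design. It does not extend to the usual alternatives to the normal law. To our knowledge, neither the role of the cumulants nor these rates have been obtained before in the selection model.

The results have three limits.

- The laws near the design satisfy (1.1) but need not satisfy (1.3). An estimator that presupposes independent errors may be faster at the design, at the cost of failing nearby.
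- The general lower bound holds along a subsequence of sample sizes. The four explicit rates in the table hold along the full sequence.
- The matching upper bounds require bounded covariates.

Section 2 sets up the model. Section 3 gives the lower bound, and Section 4 gives the estimator and the exact rates. Proofs are in the appendix.

## 2. Model and Identification

### 2.1. Setup and Assumptions

For a law $P$ of $(\Delta,Y^*,X)$, let $Q_P$ be the law of $(\Delta,Y,X)$, $\varphi_P$ the regression function and $g_P$ the inverse selection probability. Fix a constant $G>1$ and a law $P_0$, called the design. Symbols without a subscript refer to $P_0$, and $\|\cdot\|_X$ is the $L^2$ norm under its covariate distribution.

**Assumption 1.** *(i) Condition (1.1) holds and $g\le G$. (ii) Equation (1.3) holds, $\mathbf E[Y^{*2}]<\infty$, and $U$ has mean zero and a Lebesgue density $f$. (iii) $X$ has a density that is bounded away from zero on $[0,1]^d$. On this cube $\varphi$ is non-constant and Hölder of order $\alpha>0$.*

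The support of $X$ may be larger than the cube. The next assumption is used only for lower bounds.

**Assumption 2.** *It holds $1<\inf g\le\sup g<G$.*

Assumption 2 allows $g$ to be constant. The lower bounds thus apply even when the outcomes happen to be missing completely at random.

**Proposition 2.1.** *Under Assumption 1, inequality (1.2) fails for every $C$, already for bounded $h$ with bounded support.*

Let $\mathcal N_n$ be the set of laws $P$ that satisfy (1.1), $g_P\le G$, $\mathbf E_P|Y^*|<\infty$ and

$$\chi^2(Q_P,Q_{P_0})\le 1/n,$$

and whose covariate density is between one half and twice that of $P_0$. In the manner of Donoho and Liu [1991], define

$$\omega_n=\sup_{P\in\mathcal N_n}\|\varphi_P-\varphi\|_X .$$

For $P\in\mathcal N_n$, the total variation distance between $Q_P^n$ and $Q_{P_0}^n$ is at most $\frac12\sqrt{e-1}<\frac23$. Le Cam's two-point argument gives

$$\inf_{\widehat\varphi}\ \sup_{P\in\mathcal N_n}Q_P^n\big(\|\widehat\varphi-\varphi_P\|_X\ge\omega_n/3\big)\ge\frac16.\tag{2.1}$$

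We say that an estimator *attains* the rate $r_n$ if $\|\widehat\varphi-\varphi_P\|_X=O_p(r_n)$ uniformly over $P\in\mathcal N_n$. By (2.1), this requires $\omega_n=O(r_n)$.

The bound (2.1) applies even to an estimator that knows $P_0$. Hence $\omega_n$ does not include the ordinary cost $n^{-\alpha/(2\alpha+d)}$ of learning a smooth function.

### 2.2. Identification and Idea of the Bounds

BMS identify $\varphi$ through the following completeness condition: if $h$ is bounded below, $\mathbf E|h(Y^*)|<\infty$ and $\mathbf E[h(Y^*)|X]=0$, then $h(Y^*)=0$. The next proposition is a variant of results in D'Haultfoeuille [2010]. It shows that slow rates occur at identified designs.

**Proposition 2.2.** *Let Assumption 1 hold and let the characteristic function of $U$ have no real zero. The completeness condition holds in each of the following cases: (a) $\varphi(X)$ has a positive density on $\mathbb R$; (b) $U$ is the sum of a non-degenerate normal variable and an independent variable; (c) $U$ is logistic or Student.*

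For a bounded function $\delta$ and $\theta\in\mathbb R$, put

$$S\delta(\theta)=\mathbf E[\delta(\theta+U)],\qquad S_1\delta(\theta)=\mathbf E[U\delta(\theta+U)].$$

For small $\delta$, let $\bar\delta=\delta-\mathbf E\delta(Y^*)$. Define $P_\delta$ by multiplying both the density of $(Y^*,X)$ and the function $g$ by $1+\bar\delta(y)$, keeping (1.1). The complete cases then have the same distribution as under $P_0$. The change is visible in the data only through $S\delta$, while it moves the regression function through $S_1\delta$.

**Lemma 2.3.** *Let Assumption 1 hold.*

*(i) Under Assumption 2 there is $c_0>0$ with the following property. If $\|\delta\|_\infty\le c_0$ and $\|S\delta(\varphi)\|_X\le c_0n^{-1/2}$, then $P_\delta\in\mathcal N_n$ and $\omega_n\ge\frac12\|S_1\delta(\varphi)\|_X$.*

*(ii) There is a constant $C$ such that*

$$\omega_n\le2\sup\big\{\|S_1\delta(\varphi)\|_X:\ \|\delta\|_\infty\le G,\ \|S\delta(\varphi)\|_X\le Gn^{-1/2}\big\}+Cn^{-1/2}.$$

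The two transforms are linked by the cumulants $\kappa_j$ of $U$. Under the conditions of Theorem 4.1,

$$S_1\delta=\sum_{j\ge1}\frac{\kappa_{j+1}}{j!}\,(S\delta)^{(j)}.\tag{2.2}$$

This is the cumulant form of Stein's identity; see Barbour [1986]. For normal errors the sum has a single term. For other errors, high derivatives of $S\delta$ enter, and these are poorly determined by the values of $S\delta$ on the range of $\varphi$. The growth of the cumulants decides how much this costs.

### 2.3. Notation

Let $\hat f(t)=\mathbf Ee^{itU}$. The growth index of the cumulants is

$$\rho=\inf\{b\ge0:\ |\kappa_j|\le j^{bj}\text{ for all large }j\},$$

with $\rho=\infty$ if the set is empty or some moment of $U$ is infinite. The set $I=\varphi([0,1]^d)$ is a compact interval of positive length. We write $\|F\|_J$ for the supremum of $|F|$ over an interval $J$, $\|\cdot\|_p$ for Lebesgue norms, and $x_+=\max(x,0)$.

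## 3. Lower Bounds for General Errors

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\lambda,s\ge0$ satisfy $\lambda+s<1$. Suppose that, for some constants $c,C>0$,*

$$(\mathbf E|\varphi(X)|^j)^{1/j}\le Cj^\lambda\quad\text{for all }j\ge1\tag{3.1}$$

*and, if $s>0$,*

$$|\hat f(t)|\ge c\exp(-C|t|^{1/s})\quad\text{for all }t\in\mathbb R.\tag{3.2}$$

*Put*

$$a=\frac12\min\Big\{1,\ \frac{(1-s-\rho)_+}{1-s-\lambda}\Big\}.$$

*Then, for every $\varepsilon>0$, we have $\omega_n\ge n^{-a-\varepsilon}$ for infinitely many $n$. The bound holds for all large $n$ if $\rho\le\lambda$, or if $\rho<1-s$ and $\log|\kappa_j|/(j\log j)\to\rho$ along even $j$.*

Condition (3.1) holds with $\lambda=0$ if $\varphi(X)$ is bounded, and with $\lambda=1/2$ if it is sub-Gaussian. The choice $s=0$ places no restriction on $f$ and gives the next result.

**Corollary 3.2.** *Let Assumptions 1 and 2 hold, together with (3.1) for some $\lambda<1$. If a rate $n^{-\varepsilon}$ with $\varepsilon>0$ is attainable, then $\rho<1$ and $\mathbf Ee^{zU}$ is an entire function without zeros. In particular, no polynomial rate is attainable if either*

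*(a) $\mathbf Ee^{r|U|}=\infty$ for some $r>0$, or*

*(b) $U$ is not normal and $-\log\mathbb P(|U|>u)/(u\log u)\to\infty$ as $u\to\infty$.*

Case (a) contains the logistic, Laplace and Student laws and the centered gamma and log-normal laws. Case (b) contains all bounded errors and all non-normal finite normal mixtures, however close they are to a normal law. The corollary applies, for instance, to $Y^*=X+U$ with a normal regressor.

**Remark 3.1** (The alternatives). The proof uses only laws $P_\delta$ for which $\delta$ and each of its derivatives tend to zero uniformly. The function $g$ is multiplied by $1+\bar\delta$. The covariate density and the regression function change through functions of $\varphi(x)$ that are small in the same sense. Hölder restrictions that the design satisfies with some slack therefore do not remove the alternatives. The alternatives also inherit completeness from the design, because $h(1+\bar\delta)$ is bounded below whenever $h$ is. □

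**Example 3.1** (The condition $\lambda<1$ is sharp). Let $X$ and $U$ be standard Laplace and $\varphi(x)=x$. Then (3.1) holds with $\lambda=1$, and $U$ falls under case (a). Comparing Fourier transforms gives

$$S_1\delta(\theta)=\int\operatorname{sign}(v)\,e^{-|v|}\,S\delta(\theta+v)\,dv.$$

A shift by $v$ increases $\|\cdot\|_X$ by at most the factor $e^{|v|/2}$, so $\|S_1\delta\|_X\le4\|S\delta\|_X$. Lemma 2.3 (ii) yields $\omega_n=O(n^{-1/2})$. □

## 4. Exact Rates for Bounded Covariates

**Assumption 3.** *$X$ takes its values in $[0,1]^d$ and has a bounded density.*

### 4.1. The Estimator

We keep the two steps of BMS but change the first. Let $k_n=\lceil n^{1/\log\log n}\rceil$, which grows faster than any power of $\log n$ and more slowly than any power of $n$. Divide $[0,1]^d$ into cubes $B$ of side $1/k_n$. Let $\mathcal H_n$ consist of the right-continuous functions $h:\mathbb R\to[1,G]$ with total variation at most $k_n$. With $n_1=\lfloor n/2\rfloor$, set

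$$\widehat g_n\in\arg\min_{h\in\mathcal H_n}\ \max_B\Big|\frac1{n_1}\sum_{i\le n_1}\big(\Delta_ih(Y_i)-1\big)\mathbb 1_B(X_i)\Big|.\tag{4.1}$$

This is a linear program in the values of $h$ at the observed outcomes. We take its solution of least Euclidean norm and extend it as a step function.

The estimator $\widehat\varphi_n$ is the least squares regression of $Y_i\widehat g_n(Y_i)$ on $X_i$ over $i>n_1$. It uses piecewise polynomials of degree less than $\lceil\alpha\rceil$ on $m_n\asymp n^{d/(2\alpha+d)}$ equal cubes. The construction depends on the model only through $G$ and $\alpha$. It uses neither (1.3) nor the error law.

### 4.2. Polynomial Rates

**Theorem 4.1.** *Let Assumptions 1 and 3 hold. Suppose that, for some $s\in(0,1)$ and $c,C>0$,*

$$|\hat f(t)|\le C\exp(-c|t|^{1/s})\quad\text{for all }t\in\mathbb R,\tag{4.2}$$

*and that $\rho<1-s$. Put $a=(1-s-\rho)/(2(1-s))$. Then, for every $\varepsilon>0$, we have $\omega_n=O(n^{-a+\varepsilon})$, and $\widehat\varphi_n$ attains the rate*

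$$\max\big(n^{-\alpha/(2\alpha+d)},\ n^{-a+\varepsilon}\big).$$

For normal errors $\rho=0$, so $\widehat\varphi_n$ attains the complete-data rate for every measurable $g\le G$. This covers the exogenous simulation design of BMS, in which $g$ has a jump and (1.2) fails.

**Corollary 4.2.** *Let Assumptions 1–3 hold. If (3.2) and (4.2) hold with the same $s\in(0,1)$, then*

$$\limsup_{n\to\infty}\frac{\log\omega_n}{\log n}=-\frac{(1-s-\rho)_+}{2(1-s)}.$$

*In particular, let $U$ be infinitely divisible with a non-degenerate normal component. Then the right-hand side equals $-(1/2-\rho)_+$. The complete-data rate is attained by $\widehat\varphi_n$ if $\rho<d/(4\alpha+2d)$, and by no estimator if $\rho>d/(4\alpha+2d)$.*

**Example 4.1.** Let $U$ be a centered normal variable plus an independent compound Poisson sum whose jumps have density proportional to $e^{-|u|^p}$. The odd cumulants vanish. For even $j\ge4$, $\kappa_j$ is a fixed multiple of $\Gamma((j+1)/p)$. Hence $\rho=1/p$, with convergence along even $j$. Under Assumptions 1–3,

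$$\omega_n=n^{-1/2+1/p+o(1)}\quad\text{for }p>2,$$

and no polynomial rate is attainable for $p\le2$. Every exponent in $(0,1/2)$ therefore occurs, at designs that are identified by Proposition 2.2. The complete-data rate is attainable for $p>2+4\alpha/d$ and is not attainable for $p<2+4\alpha/d$. These conclusions hold for every positive jump intensity. □

### 4.3. Logarithmic Rates

For some standard laws covered by Corollary 3.2, the exact rate can be read from the Lévy measure.

**Theorem 4.3.** *Let Assumptions 1–3 hold. Let $U$ be infinitely divisible with Lévy measure $\nu$, and suppose that $-\log|\hat f(t)|/|t|\to\beta\in(0,\infty)$ as $|t|\to\infty$. Put*

$$R(L)=\int_{|v|>L}|v|\,\nu(dv),\qquad L_n=\frac{2\beta}{\pi}\log\log n.$$

*Then for every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all large $n$,*

$$c\,R\big((1+\varepsilon)L_n\big)\le\omega_n\le C\,R\big((1-\varepsilon)L_n\big)+C\exp\big(-(\log n)^{\varepsilon/2}\big).$$

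*The estimator $\widehat\varphi_n$ attains the rate on the right-hand side.*

**Example 4.2.** For the standard logistic law, $\hat f(t)=\pi t/\sinh(\pi t)=\prod_{j\ge1}(1+t^2/j^2)^{-1}$. Thus $\beta=\pi$, and $\nu$ has density $1/(|v|(e^{|v|}-1))$. Since $R(L)\sim2e^{-L}$, we obtain

$$\omega_n=(\log n)^{-2+o(1)}.$$

Rescaling $U$ does not change this rate.

The Student law with $q>2$ degrees of freedom is infinitely divisible (Grosswald [1976]) and has $\beta=\sqrt q$. An infinitely divisible law with a regularly varying tail satisfies $\nu((v,\infty))\sim\mathbb P(U>v)$; see Pakes [2004]. Hence $R(L)\asymp L^{1-q}$ and $\omega_n\asymp(\log\log n)^{1-q}$. □

## A. Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the design and on fixed parameters, but not on $n,j,k,\eta$ or $\delta$.

We use two standard inequalities. If $p$ is a complex polynomial of degree at most $k$, where $k\ge1$, and $\theta$ lies in an interval $J$ of length $|J|$, then

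$$|p^{(j)}(\theta)|/j!\le C^k|J|^{-j}\|p\|_J,\tag{A.1}$$

with an absolute constant $C$. This follows from Cauchy's estimate and Bernstein's bound $|p(z)|\le C^k\|p\|_J$ for $z$ within distance $|J|$ of $J$. Next, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|h\|_1\le C\big(\|\hat h\|_2+\|\hat h'\|_2\big).\tag{A.2}$$

**Lemma A.1.** *Let Assumption 1 hold and let $F:\mathbb R\to\mathbb R$ satisfy $\|F^{(j)}\|_\infty\le A^{j+1}j!$ for all $j\ge0$, where $A\ge1$. There is $C$, depending only on $A$ and the design, such that for all $\eta\in(0,1/3]$*

$$\|F'\|_I\le C\log^2(1/\eta)\,(\|F\|_I+\eta),\qquad \|F\|_I\le\eta+C\log^C(1/\eta)\,\|F(\varphi)\|_X .$$

*Proof.* Let $k=\lceil\log(1/\eta)\rceil$. Cover $I$ by subintervals $J$ of a fixed length at most $1/(e^2A)$. On $J$, the Taylor polynomial $p$ of degree $k$ at an endpoint satisfies $\|F-p\|_J+\|F'-p'\|_J\le C\eta$. Markov's inequality $\|p'\|_J\le2k^2\|p\|_J/|J|$ gives the first bound.

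For the second bound we may assume $\|F\|_I\ge\eta$, so that $\|F'\|_I\le Ck^2\|F\|_I$. Let $x_0$ maximize $|F(\varphi)|$ on the cube, and put $\alpha'=\min(\alpha,1)$. Then $|F(\varphi)|\ge\|F\|_I/2$ at all points of the cube within distance $ck^{-2/\alpha'}$ of $x_0$. These points have probability at least $ck^{-2d/\alpha'}$. □

**Lemma A.2.** *If $\rho<1$, then $K(z)=\sum_j\kappa_jz^j/j!$ is entire and $\mathbf Ee^{zU}=e^{K(z)}$ for all $z\in\mathbb C$.*

*Proof.* The series converges everywhere by Stirling's formula. By the definition of cumulants, the entire function $e^K$ has Taylor coefficients $\mathbf EU^j/j!$. Summing the even terms gives $\mathbf E\cosh(rU)<\infty$ for all $r$, and the claim follows. □

### A.1. Proofs of Section 2

**Proof of Proposition 2.1.** Suppose (1.2) holds with constant $C_0$ for bounded $h$ with bounded support. Adding to $h$ a vanishing multiple of a function with nonzero image shows that it also holds when $Th=0$.

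Let $C_1>C_0$, let $J$ be a bounded interval disjoint from $[-C_1,C_1]$, and put $h=g\mathbb 1_J$. For every $j$,

$$C_1^j\,\mathbb P(Y^*\in J)\le\big|\mathbf E[Y^{*j}\mathbb 1_J(Y^*)]\big|\le\|TM^jh\|_X\le C_0^j\|Th\|_X\le C_0^j.$$

Hence $|Y^*|\le C_0$ almost surely, and by independence $U$ is bounded.

We now use a complex zero, in the spirit of Mattner [1993]. The function $m(z)=\mathbf Ee^{zU}$ is entire of exponential type. Since $U$ is not degenerate, Hadamard's factorization theorem shows that $m$ has a zero $z_0$, of order $r\ge1$ say. For $h(y)=g(y)y^{r-1}e^{z_0y}\mathbb 1\{|y|\le C_0\}$, differentiating $e^{z\varphi}m(z)$ at $z_0$ gives

$$Th=0,\qquad TMh=e^{z_0\varphi}m^{(r)}(z_0)\ne0.$$

The real or the imaginary part of $h$ yields a contradiction. □

**Proof of Proposition 2.2.** Let $h$ be as in the completeness condition, and write $\psi=h+b\ge0$ for a constant $b$. Then $S\psi(\varphi(X))=b$ almost surely, so $S\psi=b$ on a dense subset of $I$. We first show that $S\psi=b$ almost everywhere on $\mathbb R$.

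In case (a) this is immediate. In case (b), write $U=\sigma V+W$ with $V$ standard normal, and put $\psi_1=\mathbf E\psi(\cdot+W)$. The two-sided Laplace transforms of $\psi_1(y)e^{-y^2/(2\sigma^2)}$ and $be^{-y^2/(2\sigma^2)}$ are finite and equal on an open interval. Hence $\psi_1=b$ almost everywhere and $S\psi=b$.

In case (c), fix $\theta_1$ with $S\psi(\theta_1)<\infty$. Every real point has a complex neighborhood on which $z\mapsto f(y-z)$ is analytic and bounded by $Cf(y-\theta_1)$, uniformly in $y$. So $S\psi$ is real analytic, and it equals $b$.

Now let $\check f=f(-\cdot)$, so that $S\psi=\psi*\check f$. Let $\zeta$ be a continuous density with compact support. Then $\psi*\zeta*\check f=b$. As $\zeta*\check f$ is continuous and somewhere positive, the integrals of $\psi$ over unit intervals are uniformly bounded. Thus $\psi*\zeta$ is bounded. Since $\hat f$ has no real zero, Wiener's Tauberian theorem gives $\psi*\zeta=b$. As $\zeta$ is arbitrary, $h=0$ almost everywhere. □

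**Proof of Lemma 2.3.** (i) For small $c_0$ we have $1\le g(1+\bar\delta)\le G$. The covariate density is multiplied by $1+S\bar\delta(\varphi)\in[1/2,2]$. The density of the data is unchanged on $\{\Delta=1\}$. On $\{\Delta=0\}$ it increases by $S\bar\delta(\varphi(x))$ times the covariate density. Since $\mathbb P(\Delta=0|X)\ge1-1/\inf g$ and $\mathbf E\delta(Y^*)=\mathbf E\,S\delta(\varphi(X))$,

$$\chi^2(Q_{P_\delta},Q_{P_0})=\mathbf E\,\frac{S\bar\delta(\varphi(X))^2}{\mathbb P(\Delta=0|X)}\le C\|S\delta(\varphi)\|_X^2 .$$

This is at most $1/n$ for small $c_0$. Finally, $\mathbf EU=0$ gives

$$\varphi_{P_\delta}-\varphi=\frac{S_1\delta(\varphi)}{1+S\bar\delta(\varphi)}.$$

(ii) Let $P\in\mathcal N_n$, choose a version of $g_P$ with values in $[1,G]$, and put $\delta=g_P/g-1$. Then $\|\delta\|_\infty\le G$. Every function $W$ of one observation with $\mathbf EW^2<\infty$ satisfies

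$$|\mathbf E_PW-\mathbf EW|\le(\mathbf EW^2/n)^{1/2}.$$

Let $h$ be bounded. For $W=(\Delta g_P(Y)-1)h(X)$ we have $\mathbf E_PW=0$, $\mathbf EW=\mathbf E[S\delta(\varphi)h]$ and $\mathbf EW^2\le G^2\|h\|_X^2$. Hence $\|S\delta(\varphi)\|_X\le Gn^{-1/2}$.

Next take $W=\Delta g_P(Y)(Y-\varphi(X))h(X)$, and let $\ell\ge1/2$ be the ratio of the covariate densities. Then

$$\mathbf E_PW=\mathbf E[(\varphi_P-\varphi)\ell h],\qquad \mathbf EW=\mathbf E[S_1\delta(\varphi)h],\qquad \mathbf EW^2\le G^2\,\mathbf EU^2\,\|h\|_X^2.$$

Therefore $\|(\varphi_P-\varphi)\ell-S_1\delta(\varphi)\|_X\le Cn^{-1/2}$, which proves the claim. □

### A.2. Proofs of Section 3

The proof of Theorem 3.1 applies two classical ideas to the logarithmic derivative of $\hat f$. One is Bernstein's description of entire functions by their polynomial approximation errors; see Varga [1968]. The other is the duality between polynomial approximation and moment matching, used for minimax lower bounds by Lepski et al. [1999].

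**Proof of Theorem 3.1.** The function $S_1\tanh$ is strictly positive. Lemma 2.3 (i) with $\delta=c_0n^{-1/2}\tanh$ therefore gives $\omega_n\ge cn^{-1/2}$ for all $n$. This settles the case $\rho\le\lambda$, so assume $\rho>\lambda\ge0$.

Choose $t_0\in(0,1]$ with $|\hat f|\ge1/2$ on $[-t_0,t_0]$, and let $J_k=[-t_0k^s,t_0k^s]$. Then $\min_{J_k}|\hat f|\ge C^{-k}$; for $s>0$ this uses (3.2). Define

$$\Lambda(t)=\frac{\mathbf E[Ue^{itU}]}{\hat f(t)},\qquad E_k=\min_{\deg p<k}\|\Lambda-p\|_{J_k},$$

where $p$ ranges over complex polynomials. Fix $b>(1-s-\rho)_+$.

*Step 1. We have $E_k\ge k^{-bk}$ for infinitely many $k$.*

Suppose not. Then for all $k\ge k_0$ there is $p_k$ of degree less than $k$ with $\|\Lambda-p_k\|_{J_k}\le k^{-bk}$. The difference $p_{k+1}-p_k$ has degree at most $k$ and is bounded by $2k^{-bk}$ on $J_k$. By (A.1), its $j$th coefficient is at most $C^kk^{-sj-bk}$ in modulus.

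Consequently $p_{k_0}+\sum_{k\ge k_0}(p_{k+1}-p_k)$ converges locally uniformly on $\mathbb C$. The limit is an entire function $\sum_jc_jt^j$ that equals $\Lambda$ on $[-t_0,t_0]$. For large $j$,

$$|c_j|\le j^{-sj}\sum_{k\ge j}C^kk^{-bk}\le C^jj^{-(s+b)j}.$$

Since $\hat f'=i\Lambda\hat f$, the function $\hat f$ is infinitely differentiable near zero. So $U$ has all moments, and

$$|\kappa_{j+1}|=j!\,|c_j|\le C^jj^{(1-s-b)j}.$$

Thus $\rho\le(1-s-b)_+$. This is impossible, because $\rho>0$ and $b>1-s-\rho$.

*Step 2. If $\rho<1-s$ and the limit along even $j$ exists, then $E_k\ge k^{-bk}$ for all large $k$.*

Put $b_0=1-s-\rho>0$. By Lemma A.2, $\Lambda(t)=K'(it)=\sum_jc_jt^j$ with $|c_j|=|\kappa_{j+1}|/j!$. For large $j$ we have $|c_j|\le j^{-(s+b_0/2)j}$. Hence, for large $k$, the terms with $j>4k$ contribute at most $k^{-2b_0k}$ on $J_k$.

Let $j$ be the odd element of $\{k,k+1\}$. Apply (A.1) to the Taylor polynomial of $\Lambda$ of degree $4k$ minus a best approximation of degree less than $k$. This gives

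$$k^{-(b_0+o(1))k}=|c_j|\,k^{sj}\le C^k\big(E_k+k^{-2b_0k}\big).$$

As $b>b_0$, the claim follows.

*Step 3. Construction of the perturbation.*

Let $k$ be large with $E_k\ge k^{-bk}$. By the Hahn–Banach and Riesz theorems there is a complex measure $\mu_k$ on $J_k$, of total variation one, such that

$$\int t^j\,d\mu_k=0\quad(0\le j<k),\qquad\int\Lambda\,d\mu_k=E_k.$$

Fix $\theta_0\in I$, put $w_k=e^{-k}\min_{J_k}|\hat f|\in[C^{-k},1]$, and define

$$\delta_k(y)=w_k\operatorname{Re}\int\frac{e^{it(y-\theta_0)}}{\hat f(t)}\,d\mu_k(t).$$

Then $\|\delta_k^{(j)}\|_\infty\le e^{-k}k^j\le j!$ for all $j\ge0$. In particular, each derivative tends to zero uniformly as $k\to\infty$. Moreover,

$$S\delta_k(\theta)=w_k\operatorname{Re}\int e^{it(\theta-\theta_0)}\,d\mu_k(t),\qquad S_1\delta_k(\theta)=w_k\operatorname{Re}\int e^{it(\theta-\theta_0)}\Lambda(t)\,d\mu_k(t).$$

The first $k$ terms of the exponential series integrate to zero, so $|S\delta_k(\theta)|\le(k^s|\theta-\theta_0|)^k/k!$. By (3.1), there is a constant $C_1$ with

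$$\|S\delta_k(\varphi)\|_X\le C_1^k\,k^{-(1-s-\lambda)k}.\tag{A.3}$$

On the other hand, $S_1\delta_k(\theta_0)=w_kE_k\ge w_kk^{-bk}$, and $\|(S_1\delta_k)^{(j)}\|_\infty\le\mathbf E|U|\,j!$. The second bound of Lemma A.1, with $\eta=w_kk^{-bk}/2$, gives

$$\|S_1\delta_k(\varphi)\|_X\ge k^{-(b+o(1))k}.\tag{A.4}$$

*Step 4. Conclusion.*

Let $n_k=\lfloor c_0^2C_1^{-2k}k^{2(1-s-\lambda)k}\rfloor$, so that $\log n_k\sim2(1-s-\lambda)k\log k$. By (A.3), (A.4) and Lemma 2.3 (i),

$$\omega_{n_k}\ge n_k^{-b/(2(1-s-\lambda))-o(1)}$$

along the indices of Step 1. Taking $b$ close to $(1-s-\rho)_+$ proves the first assertion.

In the case of Step 2 the inequality holds for all large $k$. It then extends to all large $n$, because $\omega_n$ is non-increasing and $\log n_{k+1}\sim\log n_k$. □

**Proof of Corollary 3.2.** If $\rho\ge1$, Theorem 3.1 with $s=0$ gives $a=0$, and (2.1) excludes every polynomial rate. If $\rho<1$, Lemma A.2 shows that $\mathbf Ee^{zU}$ is entire and has no zeros. This is incompatible with (a).

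For (b) we use Ostrovskii's [1962] extension of the theorem of Marcinkiewicz [1939]; see also Eremenko and Fryntov [2021]. It states that an entire characteristic function without zeros is normal if its maximum modulus $\mathcal M(r)$ satisfies $\log\log\mathcal M(r)=o(r)$.

Under the tail condition in (b), for every $A>0$ there is $C$ such that $\mathbb P(|U|>j)\le Ce^{-Aj\log j}$ for all integers $j\ge1$. Hence

$$\mathcal M(r)\le\mathbf Ee^{r|U|}\le e^r+C\sum_{j\ge1}e^{r(j+1)-Aj\log j}\le Ce^r\exp\big(Ae^{(r+1)/A}\big).$$

As $A$ is arbitrary, $\log\log\mathcal M(r)=o(r)$. So $\rho<1$ would force $U$ to be normal. □

### A.3. Proofs of Section 4

Both upper bounds reduce to a bound on

$$\Omega(\eta)=\sup\big\{\|S_1\delta\|_I:\ \|\delta\|_\infty\le G,\ \|S\delta\|_I\le\eta\big\}.$$

**Lemma A.3.** *Let Assumptions 1 and 3 hold, and let $\|f^{(j)}\|_1\le A^{j+1}j!$ for some $A$ and all $j\ge0$. Let $\eta_n$ satisfy*

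$$k_n^{2d+1}n^{-1/2}+\mathbb P(|U|>k_n^{1/5})=o(\eta_n).$$

*Then $\omega_n=O(\Omega(\eta_n)+\eta_n)$, and $\widehat\varphi_n$ attains the rate $n^{-\alpha/(2\alpha+d)}+\Omega(\eta_n)+\eta_n$.*

*Proof.* If $\|\delta\|_\infty\le G$, then $\|(S\delta)^{(j)}\|_\infty\le G\|f^{(j)}\|_1$, so Lemma A.1 applies to $S\delta$. With $\eta=1/n$ it shows that, for large $n$, the bound $\|S\delta(\varphi)\|_X\le Gn^{-1/2}$ implies $\|S\delta\|_I\le\eta_n$. Lemma 2.3 (ii) now gives the bound on $\omega_n$. We turn to the estimator, first under $P_0$.

*Step 1. Approximation of $g$.*

We use the Markov–Krein argument; see Karlin and Studden [1966]. Let $J$ be a bounded interval and $r\ge1$. The vectors $(\int_Jy^jh/g\,dy)_{0\le j\le r}$, with $h:J\to[1,G]$ measurable, form a compact convex set. Among those whose first $r$ coordinates agree with the choice $h=g$, take one with the largest last coordinate.

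This vector is a boundary point of the set. The corresponding $h$ therefore maximizes $\int_Jph/g\,dy$ for some nonzero polynomial $p$ of degree at most $r$. So, almost everywhere, $h=G$ where $p>0$ and $h=1$ where $p<0$. We have found a step function with at most $r$ jumps such that

$$\int_Jy^j(h/g-1)\,dy=0\qquad(0\le j<r).$$

Take $r=\lceil\log n\rceil$ and $L=\lfloor k_n^{1/4}\rfloor$. Divide $[-L,L]$ into $2L^2$ intervals of length $1/L$, and carry out this construction on each. Put $h=1$ outside $[-L,L]$. The resulting function $h_n$ has total variation at most $CL^2r$, so it belongs to $\mathcal H_n$ for large $n$.

On each interval, subtract from $y\mapsto f(y-\theta)$ its Taylor polynomial of degree $r-1$ and use the integral form of the remainder. For $\theta\in I$ and large $n$, this gives

$$|S(h_n/g-1)(\theta)|\le\frac{G\|f^{(r)}\|_1}{L^r(r-1)!}+G\,\mathbb P(|\theta+U|>L)\le\frac1n+G\,\mathbb P(|U|>k_n^{1/5})=o(\eta_n).$$

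*Step 2. The first stage.*

Write $h\in\mathcal H_n$ as $h(y)=h(-\infty)+\int\mathbb 1\{v\le y\}\,dh(v)$. For a fixed cube $B$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected supremum over $\mathcal H_n$ of the centered average in (4.1) by $Ck_nn^{-1/2}$. Summing over the cubes, the criterion in (4.1) is within $O_p(k_n^{d+1}n^{-1/2})$ of

$$\max_B\big|\mathbf E[S(h/g-1)(\varphi(X))\,\mathbb 1_B(X)]\big|,$$

uniformly in $h\in\mathcal H_n$.

Let $\widehat\delta=\widehat g_n/g-1$ and $F=S\widehat\delta$. Compare $\widehat g_n$ with $h_n$ and use $\mathbb P(X\in B)\asymp k_n^{-d}$. It follows that the conditional means of $F(\varphi(X))$ given $X\in B$ are $o_p(\eta_n)$, uniformly in $B$. By Lemma A.1, the oscillation of $F(\varphi)$ on a cube is at most

$$Ck_n^{-\min(\alpha,1)}(\log n)^2\,(\|F\|_I+1/n)=o(1)\,(\|F\|_I+1/n).$$

Hence $\|F\|_I\le\eta_n$ with probability tending to one.

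*Step 3. The second stage.*

Given the first half of the sample, $Y\widehat g_n(Y)$ has bounded conditional variance and regression function

$$\widetilde\varphi=\varphi+\varphi\,S\widehat\delta(\varphi)+S_1\widehat\delta(\varphi).$$

By Step 2, $\|\widetilde\varphi-\varphi\|_\infty\le C\eta_n+\Omega(\eta_n)$ with probability tending to one. The sieve contains a function $\varphi_m$ with $\|\varphi_m-\varphi\|_\infty\le Cm_n^{-\alpha/d}$.

The squares of the elements of an orthonormal basis of the sieve sum to at most $Cm_n$ at every point. By Rudelson's inequality (Belloni et al. [2015, Lemma 6.2]), the empirical Gram matrix is within $O_p(\sqrt{m_n\log m_n/n})=o_p(1)$ of the identity. So the empirical and population norms are equivalent on the sieve with probability tending to one.

Now $\widehat\varphi_n-\varphi_m$ is the empirical projection of $\widetilde\varphi-\varphi_m$ plus that of the regression noise. The latter has expected squared empirical norm at most $Cm_n/n$. Therefore

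$$\|\widehat\varphi_n-\varphi\|_X=O_p\big(\sqrt{m_n/n}+m_n^{-\alpha/d}+\eta_n+\Omega(\eta_n)\big).$$

*Step 4. Uniformity.*

For $P\in\mathcal N_n$ and any event $D$, the Cauchy–Schwarz inequality gives $Q_P^n(D)\le(e\,Q_{P_0}^n(D))^{1/2}$. The last display thus holds uniformly over $\mathcal N_n$. Replacing $\varphi$ by $\varphi_P$ adds at most $\omega_n$. □

**Proof of Theorem 4.1.** The function $\hat f''$ is bounded. Comparing $\hat f'$ with a difference quotient shows that $\hat f'$ also satisfies (4.2), with other constants. Applying (A.2) to $f^{(j)}$ gives

$$\|f^{(j)}\|_1\le C^{j+1}j^{sj}.$$

Fix $\rho'\in(\rho,1-s)$, so that $|\kappa_{j+1}|\le Cj^{\rho'j}$ for $j\ge1$. The series $\sum_{j\ge1}(-1)^j\kappa_{j+1}f^{(j)}/j!$ then converges in $L^1$. By Lemma A.2 its Fourier transform is $K'(it)\hat f(t)=\mathbf E[Ue^{itU}]$, so its sum is $uf(u)$. This proves (2.2) for all bounded $\delta$.

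Let $\|\delta\|_\infty\le G$, $F=S\delta$ and $\|F\|_I\le\eta$. For all $j$,

$$\|F^{(j)}\|_\infty/j!\le C^{j+1}j^{-(1-s)j}.$$

Let $k$ be the least integer with $k^{-(1-s)k}\le\eta$. As $\eta\to0$, we have $(1-s)k\log k\sim\log(1/\eta)$ and $C^k=\eta^{-o(1)}$. The Taylor polynomial of $F$ of degree $k-1$ at $\theta\in I$ is bounded by $C^k\eta$ on $I$. By (A.1), $|F^{(j)}(\theta)|/j!\le C^k\eta$ for $j<k$. Inserting both derivative bounds in (2.2) yields

$$\Omega(\eta)\le C^kk^{\rho'k}\eta+\sum_{j\ge k}C^{j+1}j^{-(1-s-\rho')j}\le\eta^{\,1-\rho'/(1-s)-o(1)}.$$

By Lemma A.2, $U$ has exponential moments. Lemma A.3 therefore applies with $\eta_n=n^{-1/2+\varepsilon'}$ for any $\varepsilon'>0$. Taking $\varepsilon'$ and $\rho'-\rho$ small completes the proof. □

**Proof of Corollary 4.2.** Theorem 3.1 with $\lambda=0$ bounds the limit superior from below. If $\rho<1-s$, Theorem 4.1 bounds it from above. If $\rho\ge1-s$, it suffices that $\omega_n$ is bounded. This follows from Lemma 2.3 (ii) and $|S_1\delta|\le G\,\mathbf E|U|$.

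If $U$ is infinitely divisible with normal variance $\sigma^2>0$, the Lévy–Khintchine formula gives

$$\sigma^2t^2/2\le-\log|\hat f(t)|\le\mathbf E[U^2]\,t^2/2.$$

So we may take $s=1/2$. The last assertion follows from Theorem 4.1, (2.1) and the identity $1/2-\alpha/(2\alpha+d)=d/(4\alpha+2d)$. □

**Proof of Theorem 4.3.** The decay rate of $\hat f$ excludes a normal component. Hence

$$\log\hat f(t)=\int(e^{itv}-1-itv)\,\nu(dv),\qquad\int v^2\,\nu(dv)=\mathbf EU^2,$$

and $|\hat f'(t)|\le C|t\hat f(t)|$. For $\beta'\in(0,\beta)$, inequality (A.2) and the bound $|t|^j\le j!\,\beta'^{-j}e^{\beta'|t|}$ give

$$\|f^{(j)}\|_1\le C\,j!\,\beta'^{-j}.\tag{A.5}$$

The integral $\int v\,[f(\cdot-v)-f]\,\nu(dv)$ converges in $L^1$, because $\|f(\cdot-v)-f\|_1\le|v|\,\|f'\|_1$. It has the same Fourier transform as $uf(u)$. We obtain the Stein identity for infinitely divisible laws (see Arras and Houdré [2019]) in the form

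$$S_1\delta(\theta)=\int v\,\big[S\delta(\theta+v)-S\delta(\theta)\big]\,\nu(dv).\tag{A.6}$$

*Upper bound.* We use the standard estimate for analytic continuation along a strip; compare Trefethen [2020]. Put $\eta_n=k_n^{-1/4}$. By Chebyshev's inequality, this choice is admissible in Lemma A.3. Choose $\beta_1\in(0,\beta)$ with $(1-\varepsilon)\beta/\beta_1<1-\varepsilon/2$.

Let $\|\delta\|_\infty\le G$, $F=S\delta$ and $\|F\|_I\le\eta_n$. By (A.5), $F$ extends analytically to the strip $|\operatorname{Im}z|<\beta_1$ and is bounded there by $C$. With $\theta_0$ the midpoint of $I$, the map

$$w=\tanh\big(\pi(z-\theta_0)/(4\beta_1)\big)$$

sends the strip onto the unit disc and $I$ onto a fixed segment. The two-constants theorem gives $|F|\le C\eta_n^c$ for $|w|\le1/2$. The three-circles theorem then gives $|F|\le C\eta_n^{c(1-|w|)}$ on the whole disc. Since $1-\tanh x\ge e^{-2x}$ for $x\ge0$, we obtain for real $\theta$

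$$|F(\theta)|\le C\exp\Big(-c\,\frac{\log n}{\log\log n}\,e^{-\pi|\theta-\theta_0|/(2\beta_1)}\Big).$$

Write $\xi_n=\exp(-(\log n)^{\varepsilon/2})$. By the choice of $\beta_1$, for large $n$ we have $|F|\le\xi_n^2$ within distance $(1-\varepsilon)L_n+1$ of $I$. As $F''$ is bounded, a difference quotient with step $\xi_n$ gives $|F'|\le C\xi_n$ within distance $(1-\varepsilon)L_n$ of $I$. Splitting (A.6) at $|v|=(1-\varepsilon)L_n$ yields

$$\Omega(\eta_n)\le C\xi_n+2G\,R\big((1-\varepsilon)L_n\big).$$

Both $\eta_n$ and $n^{-\alpha/(2\alpha+d)}$ are $o(\xi_n)$. Lemma A.3 now gives the upper bound and the claim about $\widehat\varphi_n$.

*Lower bound.* Choose $\beta_2\in(\beta,(1+\varepsilon)\beta)$ and put

$$H(z)=\exp\big(-e^{-\pi z/(2\beta_2)}\big).$$

This entire function is increasing on $\mathbb R$ and bounded by one on $|\operatorname{Im}z|\le\beta_2$.

Let $\Gamma$ be the real function with Fourier transform $1/(\cosh(\beta_2t)\hat f(-t))$. This transform and its derivative decay exponentially. By (A.2), $\Gamma$ and all its derivatives are integrable. Hence

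$$\delta_0=\Gamma*\operatorname{Re}H(\cdot+i\beta_2)$$

is bounded and has bounded derivatives of all orders.

The function $\Gamma*\check f$ has Fourier transform $1/\cosh(\beta_2t)$, so it equals $1/(2\beta_2\cosh(\pi x/(2\beta_2)))$. This is the Poisson kernel that recovers a bounded harmonic function on the midline of the strip from equal values on the two edges. Applying it to $\operatorname{Re}H$ shows that $S\delta_0=H$ on $\mathbb R$.

Let $L'=\max I+(2\beta_2/\pi)\log\log n$ and $\delta_n=c_1\delta_0(\cdot-L')$, with a small constant $c_1>0$. Then $0\le S\delta_n\le c_1/n$ on $I$, so Lemma 2.3 (i) applies. Because $H$ is increasing, the integrand in (A.6) is non-negative. For large $n$, $\theta\in I$ and $v>(1+\varepsilon)L_n$, we have $\theta+v\ge L'$ and hence $H(\theta+v-L')\ge e^{-1}$. Therefore

$$S_1\delta_n(\theta)\ge c_1(e^{-1}-n^{-1})\int_{v>(1+\varepsilon)L_n}v\,\nu(dv)\qquad(\theta\in I).$$

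The reflected construction, based on $H(-z)$, gives the corresponding bound on $|S_1\delta_n|$ for the negative jumps. One of the two sides carries at least half of $R((1+\varepsilon)L_n)$, and Lemma 2.3 (i) completes the proof. □
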